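# The third-order cost of coherence in transforming quantum dichotomies into classical ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa found, to second order, how many copies of a commuting pair of states $(\rho_2,\sigma_2)$ can be obtained from $n$ copies of a pair $(\rho_1,\sigma_1)$, with a trace distance error on the first state and no error on the second. Their formula is the same whether or not the input commutes. We show that this agreement ends at the next order. Let all states be finite-dimensional, let $\sigma_1,\sigma_2$ have full rank, and let the commuting target have non-zero relative entropy variance. At fixed error, every non-commuting input then loses an additional $\frac12\log n+O(1)$ nats, regardless of its dimension. The hypothesis testing converse does not detect this loss, which arises because tests at nearby thresholds cannot all be performed optimally by one measurement. It follows that, at resonance, the smallest error of a dissipationless transformation of a coherent input is $\log n/\sqrt{8\pi nV(\rho_1\|\sigma_1)}+O(n^{-1/2})$. Thermal operations attain these bounds when the input has commensurate energy gaps, in particular for qubits. We also prove that, for the same inputs, the measured Rényi divergence of any order $\alpha\in(\frac12,\infty)$ on $n$ copies falls short of the sandwiched one by $\frac12\log n+O(1)$. This adds a logarithmic term to the zero-error converse.

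## I. Introduction

### A. Statistical inference

One pair of probability distributions can be processed into another exactly when it is at least as good for every binary hypothesis test [2]. The criterion also has an approximate version [3]. For pairs of quantum states, or *quantum dichotomies*, the testing condition is necessary but not sufficient [4].

For many copies, much of the classical picture returns. The first-order transformation rate is a ratio of relative entropies [5, 6]. Lipka-Bartosik *et al.* [1] showed that, for commuting targets, the testing condition also gives the correct term of order $\sqrt n$. Their protocol pinches the input and then processes it classically.

Pinching loses $O(\log n)$ nats [7, 8], so the next question is whether a better protocol avoids this loss. For a single hypothesis test, one does. Grootveld and Wilde [9] recently matched the converse of Cheng and Liu [10], showing that quantum hypothesis testing has the same logarithmic term as classical hypothesis testing. One might therefore expect the classical formula for transformation rates to survive at third order. We prove that it fails for every non-commuting input, as long as the target has non-zero relative entropy variance.

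### B. Quantum thermodynamics

When the second state of each pair is a Gibbs state, a non-commuting dichotomy describes a system with coherence between energy levels. A thermodynamic transformation of $n$ copies with small error typically dissipates free energy of order $\sqrt n$. This term disappears at *resonance*, where the initial and final free energy fluctuations agree [11, 12]. Ref. [1] introduced three further forms of resonance: one tuned by coherence, one tuned by work, and a strong form concerning zero error. Oufkir and Berta [13] have since found resonances for classical channels, with an undetermined $O(\log n)$ remainder.

At resonance, the third-order term becomes the leading correction. Dephasing in the energy basis is known to have a logarithmic cost: the entropy produced by a $U(1)$ twirl grows as $\frac12\log n$ [14]. This does not constrain general Gibbs-preserving channels, which need not dephase their input. The bounds below hold for all such channels.

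### C. Summary of results

We determine the optimal transformation error up to $O(n^{-1/2})$, and the optimal number of output copies up to $O(1)$. Table I summarises the results.

| Quantity | Result for non-commuting inputs | Tight? |
|---|---|---|
| Rate at fixed error (Theorem 3) | third-order term $-\dfrac{\log n}{2nD(\rho_2\Vert\sigma_2)}$ | Yes |
| Dissipationless error at resonance (Corollary 4) | $\dfrac{\log n}{\sqrt{8\pi nV(\rho_1\Vert\sigma_1)}}+O(n^{-1/2})$ | Yes |
| Measured Rényi divergence, $\frac12<\alpha<\infty$ (Theorem 5) | deficit $\frac12\log n+O(1)$ | Yes |
| Dissipation at zero error (Corollary 6) | at least $\frac12\log n-O(1)$ | Converse only |

*Table I. Summary of results, under the standing assumptions of Sec. II A.*

The main new ingredient is a one-shot converse for a whole family of tests performed by a single measurement (Lemma 9). It is controlled by an overlap between the spectral projectors of the two states. For $n$ copies of any non-commuting pair this overlap is $O(1/n)$ (Lemma 10), whereas for commuting pairs with non-zero variance it is of order $1/\sqrt n$.

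Section II fixes the framework and Sec. III states the results. Section IV discusses their consequences, Sec. V gives the proofs for transformation rates, and Sec. VI lists open questions. The Appendix treats measured Rényi divergences.

## II. Framework

All spaces are finite-dimensional and all logarithms are natural. We write $\|\cdot\|_r$ for Schatten norms and $\ell_r$ norms, and $x_+=\max\{x,0\}$. A measurement is a finite POVM with non-zero elements. The constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line and may depend on the single-copy states. They never depend on $n$ or on the measurement.

### A. Quantum dichotomies

We write $(\rho,\sigma)\succeq_\epsilon(\rho',\sigma')$ if some quantum channel $\mathcal E$ satisfies $\mathcal E(\sigma)=\sigma'$ and $\frac12\|\mathcal E(\rho)-\rho'\|_1\le\epsilon$. Let
$$\beta_x(\rho\|\sigma)=\min\{\operatorname{Tr}T\sigma:\ 0\le T\le 1,\ \operatorname{Tr}T\rho\ge1-x\}.$$
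A necessary condition for the ordering is the *testing condition*
$$\beta_x(\rho\|\sigma)\le\beta_{x-\epsilon}(\rho'\|\sigma')\qquad\forall x\in(\epsilon,1).\tag{1}$$
It is also sufficient when both pairs commute [3, Thm. 2].

The relative entropy and its variance are
$$D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad V(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2 .$$
We abbreviate $D_i=D(\rho_i\|\sigma_i)$ and $V_i=V(\rho_i\|\sigma_i)$.

**Standing assumptions.** Unless stated otherwise,
$$\sigma_1>0,\qquad[\rho_1,\sigma_1]\ne0,\qquad\sigma_2>0,\qquad[\rho_2,\sigma_2]=0,\qquad V_2>0.$$
The states $\rho_1,\rho_2$ may have any rank. These assumptions imply $D_1,D_2>0$ and, as explained in Sec. II C, $V_1>0$.

As in Ref. [1], $R_n^*(\epsilon)$ is the largest ratio $m/n$ for which $(\rho_1^{\otimes n},\sigma_1^{\otimes n})\succeq_\epsilon(\rho_2^{\otimes m},\sigma_2^{\otimes m})$. The reversibility parameter is $\xi=(V_1/D_1)/(V_2/D_2)$.

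### B. Resource theory of thermodynamics

We measure energy in units of $k_BT$. A two-level battery with gap $w\in\mathbb R$ has Gibbs state $\gamma=\operatorname{diag}(\gamma_0,\gamma_1)$, where $\gamma_1/\gamma_0=e^{-w}$. Let $\epsilon^*(n,m,w)$ be the smallest $\epsilon$ such that
$$\big(\rho_1^{\otimes n}\otimes|0\rangle\langle0|,\ \sigma_1^{\otimes n}\otimes\gamma\big)\succeq_\epsilon\big(\rho_2^{\otimes m}\otimes|1\rangle\langle1|,\ \sigma_2^{\otimes m}\otimes\gamma\big).$$
Here $w$ is the extracted work. Lemma 7 shows that $w=0$ gives the same error as having no battery. The *dissipation* is
$$\Delta=nD_1-mD_2-w .$$

When $\sigma_1,\sigma_2$ are Gibbs states, thermal operations form a subset of the channels allowed here. For a commuting target, a thermal operation with error at most $\epsilon$ exists whenever (1) holds with $\rho$ replaced by its pinching onto the eigenspaces of $\sigma$ [1, App. D].

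We call the input *commensurate* if all differences of eigenvalues of $\log\sigma_1$ are integer multiples of one number. Every qubit is commensurate.

### C. Information-theoretic and statistical notions

A measurement $M=\{M_x\}$ turns $(\rho,\sigma)$ into distributions $p_x=\operatorname{Tr}M_x\rho$ and $q_x=\operatorname{Tr}M_x\sigma$. We describe it by the hockey-stick curve
$$G_M(s)=\sum_x(p_x-e^sq_x)_+,\qquad s\in\mathbb R .$$
For each separate threshold $s$, the maximum of $G_M(s)$ over $M$ is $\operatorname{Tr}(\rho-e^s\sigma)_+$.

Write $\rho_1=\sum_ir_i|e_i\rangle\langle e_i|$ and $\sigma_1=\sum_js_j|f_j\rangle\langle f_j|$. The Nussbaum–Szkoła variable [15] takes the value $\log(r_i/s_j)$ with probability $r_i|\langle e_i|f_j\rangle|^2$. It has mean $D_1$ and variance $V_1$. If it were constant, each $e_i$ with $r_i>0$ would be an eigenvector of $\sigma_1$, and the states would commute. Hence $V_1>0$. With $\Phi$ the standard normal distribution function, put
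$$\Psi_n(s)=\Phi\!\left(\frac{nD_1-s}{\sqrt{nV_1}}\right).$$

For $\nu>0$, the sesquinormal distribution of Ref. [1] can be written as (see also [13])
$$S_\nu(\mu)=\sup_{z\in\mathbb R}\left[\Phi(z)-\Phi\!\left(\frac{z-\mu}{\sqrt\nu}\right)\right].\tag{2}$$
In particular $S_1(\mu)=(2\Phi(\mu/2)-1)_+$. For $\epsilon\in(0,1)$, substituting $x=\Phi(z)$ shows that $S_\nu(\mu)\le\epsilon$ if and only if
$$\mu\le S_\nu^{-1}(\epsilon)=\min_{\epsilon<x<1}\left[\Phi^{-1}(x)-\sqrt\nu\,\Phi^{-1}(x-\epsilon)\right].\tag{3}$$
The substitution $x\mapsto1+\epsilon-x$ gives the form in [1, Lemma 1].

Finally, the sandwiched Rényi divergence is
$$\widetilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha,\qquad\widetilde D_1=D.$$
For commuting arguments we write it as $D_\alpha$. The measured divergence $D^{\mathbb M}_\alpha(\rho\|\sigma)$ is the supremum of $D_\alpha(p\|q)$ over all measurements.

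## III. Results

### A. Joint measurement of hypothesis tests

At any one threshold, a suitable measurement achieves $G_M(s)\ge\Psi_n(s)-O(n^{-1/2})$ [9]. Our first result shows that a measurement serving many thresholds must shift this curve by $\frac12\log n$.

**Theorem 1 (Measured testing curve).** *There is a constant $C$ such that the following hold for the dichotomy $(\rho_1^{\otimes n},\sigma_1^{\otimes n})$, for all $n\ge2$.*

*(i) Some projective measurement $M$ satisfies*
$$G_M(s)\ge\Psi_n\big(s+\tfrac12\log n\big)-\frac C{\sqrt n}\qquad\forall s\in\mathbb R .$$

*(ii) For every measurement $M$, every interval of length $C\log^2n$ contains a point $s$ with*
$$G_M(s)\le\Psi_n\big(s+\tfrac12\log n\big)+\frac C{\sqrt n}.$$

*Proof.* See Sec. V C.

### B. Non-commuting quantum dichotomies

**Theorem 2 (Optimal error).** *Fix $r>0$. Under the standing assumptions, uniformly in $m\ge rn$ and $w\in\mathbb R$,*
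$$\epsilon^*(n,m,w)=S_\nu\!\left(\frac{\frac12\log n-\Delta}{\sqrt{nV_1}}\right)+O(n^{-1/2}),\qquad\nu=\frac{mV_2}{nV_1}.\tag{4}$$
*If $\sigma_1,\sigma_2$ are Gibbs states and the input is commensurate, the same formula gives the optimal error under thermal operations.*

**Theorem 3 (Third-order rate).** *Under the standing assumptions, for every fixed $\epsilon\in(0,1)$,*
$$R_n^*(\epsilon)=\frac1{D_2}\left[D_1+\sqrt{\frac{V_1}n}\,S^{-1}_{1/\xi}(\epsilon)-\frac{\log n}{2n}\right]+O\!\left(\frac1n\right).\tag{5}$$
*If $\sigma_1,\sigma_2$ are Gibbs states and the input is commensurate, thermal operations attain this expansion.*

*Proofs.* See Sec. V D.

The first two terms of (5) are those of [1, Theorem 3]. For a commuting input with $V_1>0$, Eqs. (4) and (5) hold with the logarithmic terms deleted. Indeed, the common eigenbasis is then optimal at every threshold, and its curve is $\Psi_n+O(n^{-1/2})$ by the Berry–Esseen theorem. The logarithm is therefore entirely due to non-commutativity.

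### C. Coherent quantum thermodynamics

**Corollary 4 (Limit of resonance).** *Under the standing assumptions, let $m\ge rn$ and $w$ depend on $n$ in such a way that $|\Delta|=O(\log n)$. Then*
$$\epsilon^*(n,m,w)\ge\frac{(\frac12\log n-\Delta)_+}{\sqrt{2\pi nV_1}}-O(n^{-1/2}).\tag{6}$$
*If the resonance condition $mV_2=nV_1+O(\sqrt n)$ also holds, then (6) is an equality up to $O(n^{-1/2})$.*

*Proof.* See Sec. V D.

### D. Measured divergences and zero-error transformations

Pinching shows that measured and sandwiched divergences of $n$ copies differ by $O(\log n)$ for $\alpha\ge\frac12$ [7, 16]. On one copy, Berta, Fawzi and Tomamichel [17] showed that they differ for non-commuting states of full rank when $\frac12<\alpha<\infty$. We determine how the difference grows.

**Theorem 5 (Measured divergences).** *Let $\sigma>0$ and $[\rho,\sigma]\ne0$. For every fixed $\alpha\in(\frac12,\infty)$, including $\alpha=1$,*
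$$D_\alpha^{\mathbb M}(\rho^{\otimes n}\|\sigma^{\otimes n})=n\widetilde D_\alpha(\rho\|\sigma)-\tfrac12\log n+O(1).$$

*Proof.* See the Appendix.

Neither endpoint can be included, since the two divergences coincide at $\alpha=\frac12$ and $\alpha=\infty$ [17].

**Corollary 6 (Zero-error rate).** *Under the standing assumptions, for every fixed $\alpha\in(\frac12,\infty)$,*
$$R_n^*(0)\le\frac{1}{D_\alpha(\rho_2\|\sigma_2)}\left[\widetilde D_\alpha(\rho_1\|\sigma_1)-\frac{\log n}{2n}\right]+O\!\left(\frac1n\right).$$

*Proof.* An exact transformation, followed by a measurement in the common eigenbasis of the target, is a measurement of the input. Hence $mD_\alpha(\rho_2\|\sigma_2)\le D^{\mathbb M}_\alpha(\rho_1^{\otimes n}\|\sigma_1^{\otimes n})$, and Theorem 5 applies. ∎

## IV. Discussion and applications

### A. Origin of the logarithm

The following picture is only a guide, and the proofs do not use it.

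Take $\rho_1$ pure. Its tensor power is a superposition over about $\sqrt n$ unit windows of $-\log\sigma_1^{\otimes n}$, each of weight about $n^{-1/2}$. Projecting onto the component in window $b$ gives a likelihood ratio of about $n^{-1/2}e^b$. A commuting pair with the same Nussbaum–Szkoła statistics would give $e^b$.

A single test avoids the factor $n^{-1/2}$ by projecting onto one superposition of all windows above its threshold. Doing so destroys the information needed at other thresholds.

For a target with $V_2>0$, one test is not enough. A positive supremum in (2) is attained at a single point, but the maximum is smooth. Thresholds within about $n^{1/4}$ of the critical one therefore give the same error up to $O(n^{-1/2})$. This range is far longer than the $C\log^2n$ required by Theorem 1(ii).

### B. The hypothesis testing converse

Grootveld and Wilde [9, Prop. 2.4] construct, for every $s$, a test with type-II error at most $Ce^{-s}/\sqrt n$. Its type-I error exceeds by at most $C/\sqrt n$ the probability that a sum of $n$ Nussbaum–Szkoła variables is below $s$. Consequently
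$$\operatorname{Tr}\big(\rho_1^{\otimes n}-e^s\sigma_1^{\otimes n}\big)_+\ge\Psi_n(s)-O(n^{-1/2})$$
uniformly in $s$.

The duality (9) below also holds for quantum tests. The calculation of Sec. V D then shows that the testing condition (1) is satisfied up to the rate (5) *without* its logarithmic term. Thus, for every pair of dichotomies obeying the standing assumptions, the testing condition permits at least $\frac{\log n}{2D_2}-O(1)$ more copies than any channel can produce. No sharper analysis of $\beta_x$ could have given the converse in Theorem 3.

### C. Resonance phenomena

*Coherent resonance.* Let $\xi=1$, $w=0$ and $m=\lceil nD_1/D_2\rceil$. Corollary 4 gives
$$\epsilon^*=\frac{\log n}{\sqrt{8\pi nV_1}}+O(n^{-1/2}).\tag{7}$$
This applies, under thermal operations as well, to both resonant points of the qubit example in [1, Sec. IV C 1]. The error does vanish, as found there, but it is not exponentially small. It is also larger than at any resonance between commuting states, where it is $O(n^{-1/2})$.

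*Work-assisted resonance.* For arbitrary $\xi$, choose $m=\lceil nV_1/V_2\rceil$ and $w=nD_1-mD_2$. The error is again (7). By (6), no other choice of positive rate and work with bounded dissipation improves the leading term. At resonance, a dissipation of $\frac12\log n-O(1)$ is necessary and sufficient to bring the error down to $O(n^{-1/2})$.

*Strong resonance.* Corollary 6 with $\alpha=1$ shows that every exact transformation of a coherent input into a commuting target has $nD_1-mD_2\ge\frac12\log n-O(1)$. The total dissipation is therefore unbounded even if the zero-error rate converges to $D_1/D_2$.

## V. Derivations

### A. Reduction to measurements

Let $G^{(m)}(s)=\operatorname{Tr}(\rho_2^{\otimes m}-e^s\sigma_2^{\otimes m})_+$. The following lemma is a standard reformulation of the criterion in [3].

**Lemma 7.** *With $M$ ranging over measurements on the $n$ input systems,*
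$$\epsilon^*(n,m,w)=\inf_M\sup_{s\in\mathbb R}\big[G^{(m)}(s-w)-G_M(s)\big].\tag{8}$$
*The optimal error without a battery is given by the same formula with $w=0$.*

*Proof.* Consider first any input and a commuting target with curve $G'$. A channel with error $\epsilon$, followed by measurement in the eigenbasis of the target, is a measurement $M$. It reproduces the second target distribution exactly and the first within total variation distance $\epsilon$. Hence $G_M\ge G'-\epsilon$.

Conversely, suppose that $G_M\ge G'-\epsilon$. For a classical pair $(p,q)$ with curve $G$, linear programming duality gives
$$\max\{t\cdot p:\ 0\le t\le1,\ t\cdot q\le y\}=\inf_s\,[G(s)+e^sy].\tag{9}$$
At every type-II error $y$, the measured pair therefore has power at least that of the target minus $\epsilon$. This implies (1), so classical processing completes the transformation.

Now include the battery. For a joint measurement $\{M_x\}$, put $M'_x=\langle0|M_x|0\rangle$. Then $p_x=\operatorname{Tr}M'_x\rho_1^{\otimes n}$ and $q_x\ge\gamma_0\operatorname{Tr}M'_x\sigma_1^{\otimes n}$. The joint curve is thus at most $G_{M'}(s+\log\gamma_0)$. Equality is attained by performing $M'$ and measuring the energy of the battery. The target curve is $G^{(m)}(s+\log\gamma_1)$. Shifting $s$ gives (8). ∎

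### B. One-shot bounds

In this subsection $(\rho,\sigma)$ is any dichotomy with $\sigma>0$. We group eigenvalues on a logarithmic scale, following Tomamichel and Hayashi [8]. For integers $a,b$, let $P_a$ be the spectral projector of $\rho$ for the interval $(e^{-a-1},e^{-a}]$, and $Q_b$ that of $\sigma$ for $(e^{-b-1},e^{-b}]$. Then
$$\sum_ae^{-a}\operatorname{Tr}P_a\le e,\qquad\sum_be^{-b}Q_b\le e\sigma.\tag{10}$$
Define an integer-valued random variable $L$ by
$$\Pr[L=u]=\sum_a\operatorname{Tr}[Q_{a+u}P_a\rho].$$
It can be coupled to the Nussbaum–Szkoła variable of $(\rho,\sigma)$ so that the two differ by at most $1$.

#### 1. Achievability

The next lemma uses a rank count, in the spirit of the second-order analyses in [8, 18].

**Lemma 8 (Coarse pinching).** *Split each $Q_b$ into at most $J$ orthogonal projectors. Let $M$ measure in a basis that diagonalises the compression of $\rho$ to each of them. Then, for all real $s$ and $h$,*
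$$G_M(s-h)\ge\Pr[L\ge s]-5Je^{-h}.$$

*Proof.* For positive semidefinite $A',A''$ and $\lambda>0$,
$$\operatorname{Tr}\min\{A'+A'',\lambda\}\le\operatorname{Tr}A'+\lambda\operatorname{rank}A'',\tag{11}$$
where the minimum is applied to eigenvalues. Indeed, the left side is the minimum of $\operatorname{Tr}[(A'+A'')(1-\Pi)]+\lambda\operatorname{Tr}\Pi$ over projectors $\Pi$. We may take $\Pi$ to project onto the support of $A''$.

We have $1-G_M(s-h)=\sum_x\min\{p_x,e^{s-h}q_x\}$. Let $Q$ be one of the projectors into which $Q_b$ is split. For outcomes in $Q$, the $p_x$ are the eigenvalues of $Q\rho Q$ on the range of $Q$, and $q_x\le e^{-b}$. Apply (11) with
$$A'=\sum_{a>b-s}QP_a\rho Q,\qquad A''=\sum_{a\le b-s}QP_a\rho Q,\qquad\lambda=e^{s-h-b}.$$
The rank of $A''$ is at most $\sum_{a\le b-s}\operatorname{Tr}P_a$. Summing over all $Q$ and using (10),
$$1-G_M(s-h)\le\Pr[L<s]+J\sum_a\operatorname{Tr}P_a\sum_{b\ge a+s}e^{s-h-b}\le\Pr[L<s]+\frac{e^2}{e-1}Je^{-h}.$$
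Finally, $e^2/(e-1)<5$. ∎

#### 2. Optimality

The converse depends on the *spectral overlap*
$$\kappa(\rho,\sigma)=\max_{u\in\mathbb Z}\ \sum_ae^{-a}\operatorname{Tr}\big[(P_aQ_{a+u})^2\big].$$
For commuting states, $\kappa$ is within a factor $e$ of $\max_u\Pr[L=u]$. For non-commuting states it can be much smaller.

**Lemma 9 (Converse for a family of tests).** *There is an absolute constant $c_0$ such that, for every measurement $M$, every real $h$, and all integers $s$, $W\ge1$ and $K\ge0$,*
$$\frac1W\sum_{j=1}^WG_M(s+j-h)\le\frac1W\sum_{j=1}^W\Pr[L\ge s+\ell_j]+c_0\,\kappa\,e^h+9We^{h-K},\tag{12}$$
*where $\ell_j=\min\{j,W-K\}$ and $\kappa=\kappa(\rho,\sigma)$.*

*Proof.* **Step 1: decomposing $\rho^{1/2}$.** Put
$$Z_u=\sum_aQ_{a+u}P_a\rho^{1/2}.$$
These matrices sum to $\rho^{1/2}$, are orthogonal in the Hilbert–Schmidt inner product, and satisfy $\|Z_u\|_2^2=\Pr[L=u]$. Since $P_a\rho P_{a'}=0$ for $a\ne a'$,
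$$Z_uZ_u^\dagger\le\sum_ae^{-a}Q_{a+u}P_aQ_{a+u}.$$
Let $0\le T\le1$. Bounding $P_a\le1$ and using (10) gives
$$\|T^{1/2}Z_u\|_2^2\le e^{u+1}\operatorname{Tr}T\sigma.\tag{13}$$
Alternatively, we can apply the Cauchy–Schwarz inequality twice, and use $\|QTQ\|_2^2\le\operatorname{Tr}QT$ for projectors $Q$:
$$\begin{aligned}\|T^{1/2}Z_u\|_2^2&\le\sum_ae^{-a}\,\|Q_{a+u}TQ_{a+u}\|_2\,\|Q_{a+u}P_aQ_{a+u}\|_2\\&\le\Big(\kappa\sum_ae^{-a}\operatorname{Tr}Q_{a+u}T\Big)^{1/2}\le\big(\kappa\,e^{u+1}\operatorname{Tr}T\sigma\big)^{1/2}.\end{aligned}\tag{14}$$

**Step 2: grouping the outcomes.** For $0\le t\le W$, let $T_t$ be the sum of those $M_x$ for which $p_x>e^{s+j-h}q_x$ holds for exactly $t$ values of $j\in\{1,\dots,W\}$. These values are necessarily $1,\dots,t$, and $\sum_tT_t=1$.

Put $y_t=e^{s+t}\operatorname{Tr}T_t\sigma$. Keeping only the largest negative term in each group gives
$$\sum_{j=1}^WG_M(s+j-h)\le\sum_{t=1}^W\big(t\operatorname{Tr}T_t\rho-e^{-h}y_t\big).\tag{15}$$

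**Step 3: comparing with truncations.** For $1\le j,N\le W$, define
$$X_j=\sum_{u\ge s+\ell_j}Z_u,\qquad E_N=\sum_{j=1}^N\big(\rho^{1/2}-X_j\big).$$
Thus $\|X_j\|_2^2=\Pr[L\ge s+\ell_j]$.

Fix $t$, and put $v=T_t^{1/2}\rho^{1/2}$ and $v_j=T_t^{1/2}X_j$. Summing the inequality $\|v_j\|_2^2\ge\|v\|_2^2-2\operatorname{Re}\langle v,v-v_j\rangle$ over $j\le N$ gives
$$N\operatorname{Tr}T_t\rho\le\sum_{j=1}^W\|T_t^{1/2}X_j\|_2^2+2\sqrt{\operatorname{Tr}T_t\rho}\ \|T_t^{1/2}E_N\|_2 .\tag{16}$$

Suppose $t<W$, and take $N=t+1$. The coefficient of $Z_{s+N-k}$ in $E_N$ is zero for $k\le0$, and lies in $[0,k]$ for $k\ge1$. By (14),
$$\|T_t^{1/2}E_{t+1}\|_2\le\sum_{k\ge1}k\,(\kappa e^{2-k}y_t)^{1/4}=c_1(\kappa y_t)^{1/4}$$
for an absolute constant $c_1$. The last term of (16) is therefore at most $\operatorname{Tr}T_t\rho+c_1^2\sqrt{\kappa y_t}$. With $c_0=c_1^4/4$ we have $c_1^2\sqrt{\kappa y_t}\le e^{-h}y_t+c_0\kappa e^h$. Hence
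$$t\operatorname{Tr}T_t\rho-e^{-h}y_t\le\sum_{j=1}^W\|T_t^{1/2}X_j\|_2^2+c_0\kappa e^h.\tag{17}$$

For $t=W$, take $N=W$. The matrix $E_W$ contains only those $Z_u$ with $u<s+W-K$, with coefficients in $[0,W]$. By (13),
$$\|T_W^{1/2}E_W\|_2\le W\sum_{k\ge1}\big(e^{1-k-K}y_W\big)^{1/2}\le3W\big(e^{-K}y_W\big)^{1/2}.$$
Since $\operatorname{Tr}T_W\rho\le1$, the last term of (16) is at most $6W(e^{-K}y_W)^{1/2}\le e^{-h}y_W+9W^2e^{h-K}$. Hence
$$W\operatorname{Tr}T_W\rho-e^{-h}y_W\le\sum_{j=1}^W\|T_W^{1/2}X_j\|_2^2+9W^2e^{h-K}.\tag{18}$$

**Step 4: summing.** Because the $T_t$ belong to one measurement, $\sum_t\|T_t^{1/2}X_j\|_2^2\le\|X_j\|_2^2$. Insert (17) and (18) into (15) and divide by $W$. ∎

### C. Asymptotic analysis of measurements

**Lemma 10 (Spectral overlap of tensor powers).** *If $\sigma>0$ and $[\rho,\sigma]\ne0$, then $\kappa(\rho^{\otimes n},\sigma^{\otimes n})=O(1/n)$.*

*Proof.* Set $\log\rho=0$ on $\ker\rho$, and let $H=-\operatorname{Tr}\rho\log\rho$. Assume first that $\rho$ is not proportional to a projector.

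**Step 1: a single-copy estimate.** For real $\lambda,y,u,v$, define
$$\chi(\lambda,y,u,v)=e^{\lambda H}\operatorname{Tr}\big[\rho^{1/2}e^{(\lambda+iy)\log\rho}\,\sigma^{iu}\rho^{1/2}\sigma^{iv}\big].$$
We claim that, for some $\delta\in(0,1]$,
$$|\chi(\lambda,y,u,v)|\le\exp\big(C\lambda^2-c(y^2+u^2+v^2)\big)\qquad\text{on }[-\delta,\delta]^4.\tag{19}$$
The function $\log|\chi|$ is smooth near the origin, where it vanishes together with its gradient. It therefore suffices to show that its Hessian in $(y,u,v)$ is negative definite. The mixed terms with $\lambda$ and the cubic remainder can then be absorbed by adjusting $c$, $C$ and $\delta$.

At $\lambda=0$, the function $\chi$ is the Hilbert–Schmidt inner product of two unit vectors, namely $\rho^{1/2}$ and $e^{iy\log\rho}\sigma^{iu}\rho^{1/2}\sigma^{iv}$. The quadratic part of $1-|\chi|^2$ is thus the squared distance of
$$(y\log\rho+u\log\sigma)\rho^{1/2}+v\,\rho^{1/2}\log\sigma\tag{20}$$
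from the line spanned by $\rho^{1/2}$.

Suppose this distance is zero, and work in an eigenbasis of $\rho$ with eigenvalues $r_i$. Since $[\rho,\log\sigma]\ne0$, there are indices with $r_i\ne r_j$ and $(\log\sigma)_{ij}\ne0$. The $(i,j)$ and $(j,i)$ entries of (20) give
$$u\sqrt{r_j}+v\sqrt{r_i}=0,\qquad u\sqrt{r_i}+v\sqrt{r_j}=0.$$
So $u=v=0$. Then $y\log\rho$ is constant on the support of $\rho$, which forces $y=0$. This proves (19).

**Step 2: smoothing the projectors.** Write $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$, and let $P_a,Q_b$ refer to these states. The Fejér kernel
$$g(x)=2\left(\frac{\sin(\delta x/2)}{\delta x/2}\right)^2$$
is non-negative and at least $1$ on $[0,1]$. It has the form $g(x)=\int_{-\delta}^\delta\hat g(y)e^{-ixy}dy$ with $\hat g$ bounded.

Put $Y_a=\rho_n^{1/2}P_a$ and $\widetilde Q_b=g(-\log\sigma_n-b)$. For $|\lambda|<\frac12$,
$$e^{-a/2}P_a\le e^{1/2}Y_a,\qquad Q_b\le\widetilde Q_b,\qquad Y_a\le\rho_n^{1/2},\qquad Y_a\le e^{1+\lambda a}\rho_n^{1/2+\lambda}g(-\log\rho_n-a).$$
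For positive semidefinite matrices, $\operatorname{Tr}[YQY'Q]$ is increasing in $Y$ and in $Y'$. Also $\operatorname{Tr}[(YQ)^2]=\|Y^{1/2}QY^{1/2}\|_2^2$ is increasing in $Q$. Therefore
$$\begin{aligned}e^{-a}\operatorname{Tr}[(P_aQ_b)^2]&\le e\operatorname{Tr}[(Y_a\widetilde Q_b)^2]\\&\le e^{2+\lambda a}\operatorname{Tr}\big[\rho_n^{1/2+\lambda}g(-\log\rho_n-a)\,\widetilde Q_b\,\rho_n^{1/2}\,\widetilde Q_b\big]\\&\le Ce^{\lambda(a-nH)}\int_{[-\delta,\delta]^3}|\chi(\lambda,y,u,v)|^n\,dy\,du\,dv .\end{aligned}$$
In the last line we inserted the Fourier representation of $g$ three times, after which the trace factorises over the copies.

For large $n$, take $\lambda=\pm n^{-1/2}$ with sign opposite to that of $a-nH$. By (19),
$$e^{-a}\operatorname{Tr}[(P_aQ_b)^2]\le Cn^{-3/2}e^{-|a-nH|/\sqrt n}$$
uniformly in $a$ and $b$. The sum of the right side over $a$ is $O(1/n)$.

**Step 3: flat spectrum.** If $\rho$ is proportional to a projector, only one $P_a$ is non-zero. The argument of Step 1 still gives $|\chi(0,0,u,v)|\le e^{-c(u^2+v^2)}$ near the origin. Bounding both copies of $Y_a$ by $\rho_n^{1/2}$, we obtain
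$$e^{-a}\operatorname{Tr}[(P_aQ_b)^2]\le C\int_{[-\delta,\delta]^2}|\chi(0,0,u,v)|^n\,du\,dv=O(1/n).\qquad∎$$

*Proof of Theorem 1.* Apply Sec. V B to $(\rho_1^{\otimes n},\sigma_1^{\otimes n})$ with $h=\frac12\log n$. The variable $L$ is within distance $1$ of a sum of $n$ independent copies of a bounded variable with mean $D_1$ and variance $V_1>0$. The function $\Psi_n$ has Lipschitz constant $O(n^{-1/2})$. The Berry–Esseen theorem therefore gives
$$\sup_s\big|\Pr[L\ge s]-\Psi_n(s)\big|=O(n^{-1/2}).\tag{21}$$
Part (i) now follows from Lemma 8 with $J=1$.

For part (ii), use Lemma 9 with $K=\lceil2\log n\rceil$ and $W=K^2$. By Lemma 10, $\kappa e^h=O(n^{-1/2})$. The term $We^{h-K}$ is smaller still. Since $\sum_j(j-\ell_j)\le K^2=W$, Eq. (21) gives
$$\frac1W\sum_{j=1}^W\Pr[L\ge s+\ell_j]\le\frac1W\sum_{j=1}^W\Psi_n(s+j)+O(n^{-1/2}).$$
Hence, for every integer $s$, some $j\in\{1,\dots,W\}$ satisfies
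$$G_M(s+j-h)\le\Psi_n(s+j)+O(n^{-1/2}).$$
Every interval of length $W+1$ contains all the points $s+1-h,\dots,s+W-h$ for some integer $s$. This proves (ii). ∎

### D. Transformation rates

*Proof of Theorem 2.* Let $\Sigma_m$ be the log-likelihood ratio of the $m$ target systems, distributed according to $\rho_2^{\otimes m}$. Let $U$ be an independent exponential variable of mean $1$. Then
$$G^{(m)}(s)=\mathbb E\big(1-e^{s-\Sigma_m}\big)_+=\Pr[\Sigma_m-U>s].$$
Applying the Berry–Esseen theorem conditionally on $U$ gives, uniformly in $s$,
$$G^{(m)}(s)=\Phi\!\left(\frac{mD_2-s}{\sqrt{mV_2}}\right)+O(m^{-1/2}).$$
Put
$$z=\frac{s+\frac12\log n-nD_1}{\sqrt{nV_1}},\qquad\mu=\frac{\frac12\log n-\Delta}{\sqrt{nV_1}},\qquad f(z)=\Phi(z)-\Phi\!\left(\frac{z-\mu}{\sqrt\nu}\right).$$
Since $m\ge rn$, we have, uniformly in $s$ and $w$,
$$G^{(m)}(s-w)-\Psi_n\big(s+\tfrac12\log n\big)=f(z)+O(n^{-1/2}).\tag{22}$$

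We begin with optimality. If $S_\nu(\mu)=0$ there is nothing to prove. Otherwise $f$, which vanishes at $\pm\infty$, attains its supremum at a point $z^*$ with $f'(z^*)=0$. The second derivative of $f$ is bounded uniformly in $\mu$, because $\nu\ge rV_2/V_1$.

Given any measurement, Theorem 1(ii) supplies a threshold $s$ with $|z-z^*|=O(\log^2n/\sqrt n)$ at which
$$G^{(m)}(s-w)-G_M(s)\ge f(z)-O(n^{-1/2})\ge S_\nu(\mu)-O\!\left(\frac{\log^4n}{n}\right)-O(n^{-1/2}).$$
Lemma 7 now gives the lower bound in (4).

For achievability, insert the measurement of Theorem 1(i) into (8), and use (22) and (2).

Finally, suppose the input is commensurate. Each $Q_b$ then contains at most $J$ distinct eigenvalues of $\sigma_1^{\otimes n}$, with $J$ independent of $n$. Apply Lemma 8 with $Q_b$ split into these eigenspaces. The bound of Theorem 1(i) still holds, with a different constant. The outcome distributions are now exactly the joint spectrum of the pinched input and the Gibbs state.

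The battery starts in an energy eigenstate, so pinching the joint state amounts to pinching the system alone. By the proof of Lemma 7, the pinched input satisfies (1) with the error in (4). The criterion in Sec. II B then provides a thermal operation. ∎

*Proof of Theorem 3.* In (3), substitute $x=\epsilon+(1-\epsilon)y$ with $y\in(0,1)$. The objective is smooth, and it diverges to $+\infty$ as $y\to0$ or $y\to1$, locally uniformly in $(\nu,\epsilon)$. The minimum may thus be taken locally over a fixed compact set of $y$. It follows that $S_\nu^{-1}(\epsilon)$ is locally Lipschitz on $(0,\infty)\times(0,1)$.

Take $w=0$ and $m=nD_1/D_2+O(\sqrt n)$, so that $\nu=1/\xi+O(n^{-1/2})$. By Theorem 2 and (3), the transformation is possible if $\mu\le S_\nu^{-1}(\epsilon-C/\sqrt n)$, and impossible if $\mu>S_\nu^{-1}(\epsilon+C/\sqrt n)$. Both thresholds equal $S^{-1}_{1/\xi}(\epsilon)+O(n^{-1/2})$.

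Since $\mu\sqrt{nV_1}=mD_2-nD_1+\frac12\log n$, the transition occurs at
$$mD_2=nD_1+\sqrt{nV_1}\,S^{-1}_{1/\xi}(\epsilon)-\tfrac12\log n+O(1).$$
Output copies can be discarded, so the optimal error is non-decreasing in $m$. No larger $m$ is therefore feasible. The same argument applies to thermal operations in the commensurate case. ∎

*Proof of Corollary 4.* Here $\mu=O(\log n/\sqrt n)$. Choosing $z=\mu$ in (2) gives
$$S_\nu(\mu)\ge\Phi(\mu)-\tfrac12=\frac\mu{\sqrt{2\pi}}+O(|\mu|^3).$$
Together with $S_\nu\ge0$ and Theorem 2, this proves (6).

At resonance, $\nu=1+O(n^{-1/2})$. The derivative of $\Phi((z-\mu)/\sqrt\nu)$ with respect to $\nu$ is bounded near $\nu=1$, uniformly in $z$ and $\mu$. Therefore
$$S_\nu(\mu)=S_1(\mu)+O(n^{-1/2})=\frac{\mu_+}{\sqrt{2\pi}}+O(n^{-1/2}).\qquad∎$$

## VI. Conclusions and outlook

For commuting targets with non-zero variance, the fixed-error rate of Ref. [1] is now determined up to a bounded number of copies. The next term is $-\frac12\log n$ nats for every non-commuting input, and it is absent for commuting inputs. It is the first term in the expansion at which the testing order and the Blackwell order separate. It also sets the smallest error attainable at a coherent resonance.

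The assumption $V_2>0$ cannot be dropped. When $V_2=0$ the task reduces to a single test, and Ref. [9] shows that non-commutativity then carries no logarithmic penalty.

Several questions remain open. Corollary 6 is only a converse, and we have not shown that exact transformations at strong resonance can achieve dissipation $\frac12\log n+O(1)$. For incommensurate energy gaps, we have shown achievability with Gibbs-preserving channels only. Finally, our constants depend on the states and cannot remain bounded as the input approaches a commuting pair with non-zero variance. It would be interesting to describe this crossover, for which the one-shot bound of Lemma 9 is a natural starting point.

## Appendix: Proof of Theorem 5

Write $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. Constants may now also depend on $\alpha$. Set
$$\theta=\frac{\alpha-1}{2\alpha}\in\left(-\tfrac12,\tfrac12\right),\qquad\tau=\frac{(\sigma^{-\theta}\rho\sigma^{-\theta})^\alpha}{\operatorname{Tr}(\sigma^{-\theta}\rho\sigma^{-\theta})^\alpha},\qquad\tau_n=\tau^{\otimes n}.$$
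The state $\tau$ does not commute with $\sigma$, and $\tau=\rho$ when $\alpha=1$.

For a measurement $M$ on $n$ copies, a matrix $Y$ and a real number $\vartheta$, define the vector $\Lambda^\vartheta(Y)$ by
$$\Lambda^\vartheta_x(Y)=q_x^{-\vartheta}\,\|M_x^{1/2}\sigma_n^{\vartheta}Y\|_2 .$$
Direct substitution shows that, for $\alpha\ne1$,
$$D_\alpha(p\|q)=n\widetilde D_\alpha(\rho\|\sigma)+\frac\alpha{\alpha-1}\log\big\|\Lambda^\theta(\tau_n^{1/(2\alpha)})\big\|_{2\alpha}^2 .\tag{A1}$$
The data-processing inequality for sandwiched divergences of order greater than one [19], applied to $\sigma_n^\vartheta YY^\dagger\sigma_n^\vartheta$, reads
$$\|\Lambda^\vartheta(Y)\|_r\le\|Y\|_r,\qquad0<\vartheta<\tfrac12,\quad\tfrac1r=\tfrac12-\vartheta.\tag{A2}$$

### 1. Overlap of time translates

Let $\tau(t)=\sigma^{it}\tau\sigma^{-it}$ and $\Omega(t)=\operatorname{Tr}\tau^{1/2}\tau(t)^{1/2}\in[0,1]$. In an eigenbasis of $\sigma$ with eigenvalues $s_j$,
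$$\Omega(t)=\sum_{j,l}|(\tau^{1/2})_{jl}|^2\cos\big(t\log(s_j/s_l)\big).$$
The weights sum to one, and some non-zero frequency $\omega$ has positive weight. Hence $\Omega(t)\le e^{-c(1-\cos\omega t)}$.

For fixed $\eta>0$, the integral of $e^{-c\eta n(1-\cos\omega t)}$ over any period is $O(n^{-1/2})$. Let $k$ be a probability density with $k(t)\le Ce^{-c|t|}$. Summing over periods gives
$$\sup_{t'}\int k(t)\,\Omega(t-t')^{\eta n}\,dt=O(n^{-1/2}).\tag{A3}$$

### 2. Optimality for $\alpha>1$

We average over time translations, a device familiar from recovery and multivariate trace inequalities [20, 21]. Fix $0<\zeta<\min\{\theta,\frac12-\theta\}$. The probability density
$$k(t)=\frac1{2\zeta\cosh(\pi t/(2\zeta))}$$
has Fourier transform $x\mapsto1/\cosh(\zeta x)$. Put $X=\tau_n^{1/\alpha}$ and $\bar X=\int k(t)\,\sigma_n^{it}X\sigma_n^{-it}dt$. Comparing matrix elements gives
$$X=\tfrac12\big(\sigma_n^{\zeta}\bar X\sigma_n^{-\zeta}+\sigma_n^{-\zeta}\bar X\sigma_n^{\zeta}\big).$$

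Let $1/r_\pm=\frac12-(\theta\pm\zeta)$, so that $1/r_++1/r_-=1/\alpha$. With $Y_\pm=\bar X^{\alpha/r_\pm}$ we have $\bar X=Y_+Y_-$. By the Cauchy–Schwarz inequality,
$$\Lambda_x^\theta(X^{1/2})^2=q_x^{-2\theta}\operatorname{Re}\operatorname{Tr}\big[M_x\sigma_n^{\theta+\zeta}Y_+Y_-\sigma_n^{\theta-\zeta}\big]\le\Lambda_x^{\theta+\zeta}(Y_+)\,\Lambda_x^{\theta-\zeta}(Y_-).$$
Hölder's inequality and (A2) yield
$$\|\Lambda^\theta(X^{1/2})\|_{2\alpha}^2\le\|\bar X\|_\alpha=\varphi(1/\alpha),\qquad\varphi(z):=\Big\|\int k(t)\,\big(\tau(t)^{\otimes n}\big)^z\,dt\Big\|_{1/z}.\tag{A4}$$

The function $\log\varphi$ is convex on $(0,1]$. To see this, let $A_t$ and $B_t$ be the powers $z_0/2$ and $z_1/2$ of $\tau(t)^{\otimes n}$. Hölder's inequality for a row of matrices times a column gives
$$\Big\|\int kA_tB_t\,dt\Big\|_{2/(z_0+z_1)}\le\Big\|\int kA_t^2\,dt\Big\|_{1/z_0}^{1/2}\Big\|\int kB_t^2\,dt\Big\|_{1/z_1}^{1/2}.$$
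This is midpoint convexity of $\log\varphi$, and $\varphi$ is continuous. Also $\varphi(1)=1$.

Now fix an integer $N\ge\max\{4,\alpha\}$. Then
$$\varphi(1/N)^N=\int\prod_{j=1}^Nk(t_j)\,\Big(\operatorname{Tr}\big[\tau(t_1)^{1/N}\cdots\tau(t_N)^{1/N}\big]\Big)^n\,dt_1\cdots dt_N.$$
The Araki–Lieb–Thirring inequality [22] states that $\|AB\|_r^r\le\operatorname{Tr}A^rB^r$ for $A,B\ge0$ and $r\ge2$. Together with Hölder's inequality, it bounds the modulus of the trace above, for each $j<N$, by
$$\big\|\tau(t_j)^{1/N}\tau(t_{j+1})^{1/N}\big\|_{N/2}\le\Omega(t_{j+1}-t_j)^{2/N}.$$
Take the geometric mean of these $N-1$ bounds, and integrate successively over $t_N,\dots,t_2$ using (A3). The result is $\varphi(1/N)^N\le(C/\sqrt n)^{N-1}$.

Thus $\varphi(z)\le(C/\sqrt n)^{1-z}$ at $z=1/N$ and at $z=1$. By convexity the same bound holds at $z=1/\alpha$. With (A4), we conclude that
$$\big\|\Lambda^\theta(\tau_n^{1/(2\alpha)})\big\|_{2\alpha}^2\le(C/\sqrt n)^{1-1/\alpha}.\tag{A5}$$
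Inserting this into (A1) proves the upper bound. The only property of the state $\tau$ used in (A5) is that it does not commute with $\sigma$.

### 3. Optimality for $\frac12<\alpha<1$

Define $\alpha'>1$ by the usual duality relation $1/\alpha+1/\alpha'=2$ [16]. Then $(\alpha'-1)/(2\alpha')=-\theta$. The Cauchy–Schwarz and Hölder inequalities give
$$1=\sum_x\operatorname{Tr}\big[\tau_n^{1/(2\alpha)}\sigma_n^\theta M_x\sigma_n^{-\theta}\tau_n^{1/(2\alpha')}\big]\le\big\|\Lambda^\theta(\tau_n^{1/(2\alpha)})\big\|_{2\alpha}\,\big\|\Lambda^{-\theta}(\tau_n^{1/(2\alpha')})\big\|_{2\alpha'}.$$
Apply (A5) at order $\alpha'$, with the same state $\tau$. This gives
$$\big\|\Lambda^\theta(\tau_n^{1/(2\alpha)})\big\|_{2\alpha}^2\ge(C/\sqrt n)^{1-1/\alpha}.$$
Since $\alpha/(\alpha-1)<0$, Eq. (A1) again gives the upper bound.

### 4. Optimality for $\alpha=1$

Let $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$. We use the recovery theorem of Junge, Renner, Sutter, Wilde and Winter [20, Thm. 2.1]. For a measurement channel, whose two outputs commute, it states that
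$$D(\rho_n\|\sigma_n)-D(p\|q)\ge-\int k(t)\log F\big(\sigma_n^{it}\rho_n\sigma_n^{-it},\hat\rho\big)\,dt,\qquad k(t)=\frac\pi{1+\cosh2\pi t}.$$
Here $\hat\rho=\sigma_n^{1/2}\big(\sum_x\frac{p_x}{q_x}M_x\big)\sigma_n^{1/2}$ is a state independent of $t$.

Fix a purification $\phi$ of $\hat\rho$. By Uhlmann's theorem, choose purifications $\psi_t$ of $\tau(t)^{\otimes n}$, measurably in $t$, such that $|\langle\phi|\psi_t\rangle|^2$ equals the fidelity above. Then
$$\int k(t)|\langle\phi|\psi_t\rangle|^2dt\le\Big\|\int k(t)|\psi_t\rangle\langle\psi_t|\,dt\Big\|_\infty\le\sup_{t'}\int k(t)\,|\langle\psi_{t'}|\psi_t\rangle|\,dt.$$
The second inequality is the Schur test, applied to the Gram kernel on $L^2(k\,dt)$.

Hölder's inequality gives $\sqrt{F(\rho,\rho')}\le\|\rho^{1/4}\rho'^{1/4}\|_2$ for any two states. Hence $|\langle\psi_{t'}|\psi_t\rangle|\le\Omega(t-t')^{n/2}$. By (A3), the average fidelity is $O(n^{-1/2})$. Jensen's inequality now gives $D(p\|q)\le nD(\rho\|\sigma)-\frac12\log n+O(1)$.

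### 5. Achievability

Use the measurement of Lemma 8 with $J=1$, and put $\pi_b=\operatorname{Tr}Q_b\tau_n$. Since $\tau_n$ is a product state, the distribution $\pi$ has variance $O(n)$. Let $\bar b$ be its mean. By the Cauchy–Schwarz inequality,
$$\Big(\sum_b\sqrt{\pi_b}\Big)^2\le\sum_b\pi_b\Big(1+\frac{(b-\bar b)^2}n\Big)\cdot\sum_b\Big(1+\frac{(b-\bar b)^2}n\Big)^{-1}=O(\sqrt n).$$
Its Rényi entropies therefore satisfy $H_\alpha(\pi)\le H_{1/2}(\pi)\le\frac12\log n+O(1)$. It remains to show that
$$D_\alpha(p\|q)\ge n\widetilde D_\alpha(\rho\|\sigma)-H_\alpha(\pi)-O(1).\tag{A6}$$

Let $\alpha\ne1$ and $X=\tau_n^{1/\alpha}$. In block $b$, the $p_x$ are the eigenvalues of $Q_b\rho_nQ_b$. Both the $q_x$ and the eigenvalues of $\sigma_n$ in this block lie in $(e^{-b-1},e^{-b}]$. Hence $\|\Lambda^\theta(X^{1/2})\|_{2\alpha}^{2\alpha}$ is within a constant factor of
$$\sum_b\operatorname{Tr}(Q_bXQ_b)^\alpha=\sum_b\|B_b\|_\alpha^\alpha,\qquad B_b=X^{1/2}Q_bX^{1/2}.$$
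For $\alpha>1$, Hölder's inequality gives $\pi_b=\operatorname{Tr}B_bX^{\alpha-1}\le\|B_b\|_\alpha$. For $\alpha<1$, write
$$B_b=X^{\frac{1-\alpha}2}\big(X^{\frac\alpha2}Q_bX^{\frac\alpha2}\big)X^{\frac{1-\alpha}2}.$$
Hölder's inequality for Schatten quasi-norms then gives $\|B_b\|_\alpha\le\pi_b$. In both cases (A1) yields (A6).

For $\alpha=1$, the matrices $Q_b\rho_nQ_b$ and $\rho_n^{1/2}Q_b\rho_n^{1/2}$ have the same non-zero spectrum. Concavity of the von Neumann entropy therefore gives $H_1(p)\le-\operatorname{Tr}\rho_n\log\rho_n+H_1(\pi)$. Moreover,
$$-\sum_xp_x\log q_x\ge\sum_bb\,\pi_b\ge-\operatorname{Tr}\rho_n\log\sigma_n-1.$$
These two bounds give (A6). ∎
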